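# Sharp $L^2$ Convergence Orders of the Stabilized Reconstructed Discontinuous Approximation for Darcy Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Gao, Li, Liu, Yang and Zhao recently discretized Darcy flow by a stabilized scheme on reconstructed discontinuous approximation (RDA) spaces. They bounded the sum of the velocity and pressure errors in $L^2$ by $Ch^s$, where $s$ is the smaller of the two polynomial degrees, and observed one more order for odd degrees. We prove that the exponent $s$ is sharp for every pair of degrees, in two and three dimensions, already for unit permeability and a smooth solution. The lower bound is uniform over all penalty parameters above any fixed positive constant, so overpenalization cannot repair it. It holds on smoothly graded rectangular meshes with explicit patch sizes. If the velocity degree is even and does not exceed the pressure degree, it also holds on every locally periodic mesh, for all sufficiently large patch sizes. For odd $s$, smooth solutions and fixed penalties, we prove order $s+1$ on the same rectangular meshes with full tensor-product patches. Reducing the patch size by one destroys this extra order.

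**Keywords:** Darcy flow; reconstructed discontinuous approximation; discontinuous Galerkin method; lower bounds; overpenalization.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polytope with boundary $\Gamma$. We study the Darcy problem with unit permeability,
$$u+\nabla p=0,\quad \nabla\cdot u=f\quad\text{in }\Omega,\qquad u\cdot n=g\quad\text{on }\Gamma,\tag{1.1}$$
where $\int_\Omega f=\int_\Gamma g$ and the pressure has mean zero.

The RDA method [12, 13] keeps one unknown per element and recovers a polynomial of degree $m$ by a least squares fit on a patch of $N$ elements. Cui et al. [5] combined such spaces, of degree $m_v$ for the velocity and $m_q$ for the pressure, with stabilizations of the kind developed in [4, 10]. For fixed penalty parameters $\alpha,\beta>0$, they proved
$$\|u-u_h\|_{L^2(\Omega)}+\|p-p_h\|_{L^2(\Omega)}\le Ch^s,\qquad s=\min\{m_v,m_q\}.\tag{1.2}$$
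This is one order below best approximation. Their equal-order computations show order $m$ for even $m$ and order $m+1$ for odd $m$, and they suggest that odd degrees may converge optimally. Li and Yang had reported a similar gain for odd degrees in least squares methods on reconstructed spaces [14, 15].

For standard discontinuous Galerkin (DG) spaces, such behavior is associated with a lack of adjoint consistency [1]. Larson and Niklasson [11] analyzed the role of parity in one dimension. Dolejší and Havle [6] identified the penalty weights that make the incomplete interior penalty method optimal for odd degrees on nonuniform one-dimensional meshes. In higher dimensions, optimal estimates are known for lowest-order methods on suitably regular meshes [2, 16], while Guzmán and Rivière [9] gave numerical counterexamples for degrees one and three. The classical remedy is overpenalization, in which the penalty parameter grows like a power of $h^{-1}$ [1].

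These results do not decide whether (1.2) is sharp. In particular, the usual analysis of overpenalization uses an accurate continuous subspace, which the RDA construction does not supply. We show that, on the meshes considered below, the patches essentially determine the mean jump of an accurate reconstructed function. We know of no earlier proof of either the loss or the gain of an order for this scheme.

Our contributions are as follows. First, we give a criterion under which one smooth solution has error at least $ch^s$ for all $\alpha,\beta\ge\gamma_0$, where $\gamma_0>0$ is arbitrary (Theorem 3.1). The penalties may depend on both $h$ and the solution.

Second, we verify the criterion in two settings. Theorem 4.1 treats even $m_v\le m_q$ and all large $N$ on any locally periodic mesh, such as a uniformly refined planar triangulation. Theorem 4.2 treats every pair of degrees on smoothly graded rectangular meshes. It uses $N=(2\ell+1)^d$ for even $s$ and $N=(2\ell+1)^d-1$ for odd $s$, where $2\ell\ge s$.

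Third, we prove order $s+1$ on these rectangular meshes for odd $s$, smooth solutions, fixed penalties and patch sizes of the form $(2\ell+1)^d$ (Theorem 5.1). A single element of the patch therefore decides the order.

All results use the patch rule and the patch stability assumption of [5], and concern the sum of errors in (1.2). The odd-degree results are restricted to rectangular meshes, so they do not conflict with the simplicial computations in [5].

Section 2 recalls the reconstruction. Section 3 states the scheme and proves the criterion, which Section 4 applies. Section 5 proves the optimal estimate, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal T_h$ be a family of shape-regular, quasi-uniform polytopal meshes, with $h$ comparable to the diameters of all elements $K$ and faces $F$. We write $x_K$ for the barycenter of $K$, $h_F$ for the diameter of $F$, and $\nabla_h$ for the elementwise gradient. The $L^2(\Omega)$ product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and $|\cdot|_k$ is the $H^k(\Omega)$ seminorm. The $L^2$ product over all interior faces is $\langle\cdot,\cdot\rangle$. Constants are independent of $h$. Unless stated otherwise, they may depend on the degrees and patch sizes.

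On an interior face, $\{v\}$ is the average and $[v]=v^+n^++v^-n^-$ is the jump. For a vector field, $[v]$ and $\nabla_hv$ are the matrices with rows $[v_i]$ and $\nabla_hv_i$. Set
$$J(v,w)=\sum_{F\not\subset\Gamma}h_F^{-1}\int_F[v]\cdot[w].$$
For vector fields, $J$ also includes the term $\sum_{F\subset\Gamma}h_F^{-1}\int_F(v\cdot n)(w\cdot n)$. Define
$$|v|_J^2=J(v,v),\qquad \|v\|_{0,h}^2=\|v\|^2+h\sum_K\|v\|_{L^2(\partial K)}^2,\qquad \|v\|_{1,h}^2=\|v\|^2+\|\nabla_hv\|^2+|v|_J^2 .$$
For piecewise $H^1$ functions $v$ and piecewise polynomials $\theta$ of fixed degree, the trace and inverse inequalities give
$$\|v\|_{0,h}\le C(\|v\|+h\|\nabla_hv\|),\qquad \|\theta\|_{0,h}+h\|\theta\|_{1,h}\le C\|\theta\|.\tag{2.1}$$
For $\varphi\in H^1(\Omega)^d$, Green's formula reads
$$(\nabla_hv,\varphi)+(v,\nabla\cdot\varphi)=\langle[v],\varphi\rangle+\int_\Gamma v\,\varphi\cdot n.\tag{2.2}$$

Each degree $m\ge1$ is assigned a patch size $N=N_m$. Let $S_0(K)=\{K\}$, and let $S_t(K)$ consist of all elements whose closures meet the closure of an element of $S_{t-1}(K)$. Take the first $t$ with $\#S_t(K)\ge N$. The patch $S(K)$ consists of the $N$ elements of $S_t(K)$ nearest to $K$. We measure distance between barycenters and break ties lexicographically in $x_{K'}-x_K$.

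Given values $y(x_K)$, the reconstruction $R^my$ is defined on $K$ as the polynomial $q\in\mathbb P_m$ that minimizes
$$\sum_{K'\in S(K)}|q(x_{K'})-y(x_{K'})|^2\quad\text{subject to}\quad q(x_K)=y(x_K).$$
It acts componentwise on vectors. As in [5], the following assumption is in force throughout, for $m=m_v$ and $m=m_q$.

**Assumption 2.1.** For all $K$ and all $q\in\mathbb P_m$, we have $\|q\|_{L^\infty(K)}\le C\max_{K'\in S(K)}|q(x_{K'})|$.

It holds for every sufficiently large $N$ and small $h$; see also [12, 13]. Indeed, for any given $r$, a large enough patch contains all barycenters within distance $rh$ of $x_K$. These form a $Ch$-net of a ball of radius $crh$ in $\Omega$. For large $r$, Markov's inequality on that ball gives the assertion.

The range $U_h^m$ of $R^m$ contains $\mathbb P_m$. Its members have the form $\theta=\sum_K\theta_K\psi_K$, where $\psi_K$ is the reconstruction of the unit datum at $K$ and has support of diameter $O(h)$. The constraint in the fit gives $h^d\sum_K|\theta_K|\le C\|\theta\|$. The approximation estimates [5, Lemmas 2.1 and 2.2] give
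$$\|y-R^my\|_{0,h}+h\|y-R^my\|_{1,h}\le Ch^{r+1}\|y\|_{H^{r+1}(\Omega)},\qquad 1\le r\le m.\tag{2.3}$$

We also need the leading term of this error. For $|\nu|=m+1$, put $E_\nu=x^\nu-R^mx^\nu$. On $K$, this equals $(I-R^m)(x-x_K)^\nu$. For $y\in C^{m+2}(\overline\Omega)$, Taylor's formula gives, on $K$ and its neighbors,
$$y-R^my=\sum_{|\nu|=m+1}\frac{\partial^\nu y(x_K)}{\nu!}E_\nu+O(h^{m+2}).\tag{2.4}$$
The gradient of the remainder is $O(h^{m+1})$. Define the *gradient defect* by
$$M_K(\xi)=\sum_{|\nu|=m+1}\frac{\xi^\nu}{\nu!}\,\frac1{|K|}\int_K\nabla E_\nu .$$
For smooth compactly supported $y$ and $\varphi$, it follows from (2.2) and (2.4) that
$$\langle[y-R^my],\varphi\rangle=\sum_K|K|\,\big(M_K(\partial)y\big)(x_K)\cdot\varphi(x_K)+O(h^{m+1}).\tag{2.5}$$

## 3. Numerical Scheme and a Lower Bound Criterion

Put $Gq=\nabla_hq$ for scalars and $Gv=(\nabla_h\cdot v)I+\nabla_hv-(\nabla_hv)^{T}$ for vectors. In the vector case,
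$$(\nabla_hv,Gw)=(\nabla_h\cdot v,\nabla_h\cdot w)+(\nabla_h\times v,\nabla_h\times w).$$
Define
$$\begin{aligned}
a_u(u,v)&=(u,v)+(\nabla_hu,Gv)+2\alpha J(u,v), & a_p(p,q)&=(\nabla_hp,Gq)+2\beta J(p,q),\\
b(v,q)&=(\nabla_hq,v)-\langle[q],\{v\}\rangle, & c(v,q)&=b(v,q)-\langle[q],\{v\}\rangle .
\end{aligned}$$
After integration by parts and multiplication by two, the bilinear form of [5] becomes
$$\mathcal A(u,p;v,q)=a_u(u,v)+a_p(p,q)+c(v,p)-c(u,q).$$
The scheme seeks $u_h\in(U_h^{m_v})^d$ and $p_h\in U_h^{m_q}$, with $\int_\Omega p_h=0$, such that
$$\mathcal A(u_h,p_h;v,q)=(f,\nabla_h\cdot v+2q)+2\sum_{F\subset\Gamma}\int_Fg\,(\alpha h_F^{-1}v\cdot n-q)$$
for all $v\in(U_h^{m_v})^d$ and $q\in U_h^{m_q}$. No mean condition on $q$ is needed, since constants contribute to neither side.

By consistency, $e_u=u-u_h$ and $e_p=p-p_h$ satisfy
$$a_u(e_u,v)=-c(v,e_p),\qquad a_p(e_p,q)=c(e_u,q)\tag{3.1}$$
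for these test functions. We split $e_u=\eta_u+\theta_u$ and $e_p=\eta_p+\theta_p$, where $\eta_u=u-R^{m_v}u$ and $\eta_p=p-R^{m_q}p$.

The Cauchy–Schwarz inequality, applied to $b$ after integration by parts, gives
$$|b(v,q)|\le C\|v\|_{1,h}\|q\|_{0,h},\qquad |c(v,q)|\le C\|v\|_{0,h}(\|\nabla_hq\|+|q|_J).\tag{3.2}$$
By [5, Lemma 3.2], uniformly in $\alpha\ge\gamma_0>0$,
$$\|v\|_{1,h}^2\le Ca_u(v,v),\qquad v\in(U_h^{m_v})^d.\tag{3.3}$$

Any $p_*\in C_c^\infty(\Omega)$ generates a solution of (1.1): take $u=-\nabla p_*$, $f=-\Delta p_*$ and $g=0$, and let $p$ be $p_*$ minus its mean. For such a solution, our goal is
$$\liminf_{h\to0}\ h^{-s}\inf_{\alpha,\beta\ge\gamma_0}\big(\|u-u_h\|+\|p-p_h\|\big)>0.\tag{3.4}$$

The criterion involves only $R=R^s$ in a ball $B$ with $\overline B\subset\Omega$. Let $M(x,\xi)\in\mathbb R^d$ be a homogeneous polynomial of degree $s+1$ in $\xi$, with coefficients in $C^\infty(\overline B)$. Write $My=M(x,\partial)y$. For vector $y$, this is the matrix with rows $My_i$. We call $M$ *nondegenerate* if
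$$M\not\equiv0\quad\text{when }m_v\le m_q,\qquad\qquad \xi\cdot M\not\equiv0\quad\text{when }m_q<m_v .$$

**Assumption 3.1.** There are constants $\rho,C_0>0$ and $\delta\ge0$ such that, with $H=\rho h$, the following hold for all $y\in C_c^\infty(B)$ and $\varphi\in C_c^\infty(B)^d$:
$$\limsup_{h\to0}H^{-s}\|y-Ry\|_{1,h}\le C_0|y|_{s+1},\tag{J1}$$
$$\limsup_{h\to0}\big|H^{-s}\langle[y-Ry],\varphi\rangle-(My,\varphi)\big|\le\delta|y|_{s+1}\|\varphi\|,\tag{J2}$$
$$|\langle[\theta],\varphi\rangle|\le\delta|\theta|_J\|\varphi\|+C_\varphi\|\theta\|\quad\text{for all }\theta\in U_h^s\text{ and small }h.\tag{J3}$$

Condition (J3) is where the single unknown per element matters. Up to the term containing $\delta$, it says that a discrete correction that is small in $L^2$ cannot change the mean jump.

We first derive the consequences of a failure of (3.4). Set $(y,\gamma,\tau)=(u,\alpha,1)$ if $m_v\le m_q$, and $(y,\gamma,\tau)=(p_*,\beta,0)$ otherwise. The errors of this variable are denoted by $e=\eta+\theta$.

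**Lemma 3.1.** *Suppose that Assumption 3.1 holds, that $p_*\in C_c^\infty(B)$, and that (3.4) fails. Then there are $t_1\in[0,\infty)$ and $t_2\in[0,\infty]$ such that*
$$\|My\|\le C_1(t_1+\delta|y|_{s+1}).\tag{3.5}$$
*If $t_1>0$, then also*
$$t_1t_2\le|(My,Gy)|+\epsilon_\delta(y),\qquad |(My,Gw)|\le C_1t_2|w|_{s+1}+\epsilon_\delta(w)\tag{3.6}$$
*for every smooth $w$ compactly supported in $B$ with as many components as $y$. Here*
$$\epsilon_\delta(w)=C_1\big(\delta|y|_{s+1}\|Gw\|+\tau|p_*|_{s+1}\|w\|\big),$$
*and $C_1$ depends only on $C_0$, $\gamma_0$, the degrees and the mesh regularity.*

*Proof.* Take a sequence $h\to0$, with penalties $\alpha,\beta\ge\gamma_0$, along which $\|e_u\|+\|e_p\|=o(h^s)$. In what follows, patch-dependent constants other than $C_0$ enter only the $o(\cdot)$ terms. By (2.1) and (2.3), for $\bullet\in\{u,p\}$,
$$\|e_\bullet\|_{0,h}+\|\theta_\bullet\|_{0,h}=o(h^s),\qquad\|e_\bullet\|_{1,h}=o(h^{s-1})=o(1).\tag{3.7}$$

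We begin with the size of the jumps. Taking $q=\theta_p$ in (3.1), and using (3.2) and $\beta\ge\gamma_0$, gives
$$a_p(\theta_p,\theta_p)^{1/2}\le a_p(\eta_p,\eta_p)^{1/2}+o(h^s).$$
Division by $\sqrt{2\beta}$ yields $|\theta_p|_J\le C\|\eta_p\|_{1,h}+o(h^s)$, with $C=C(\gamma_0)$. In particular, $|e_p|_J=O(h^s)$. Next,
$$a_u(\theta_u,\theta_u)=-a_u(\eta_u,\theta_u)-b(\theta_u,e_p)+\langle[e_p],\{\theta_u\}\rangle .$$
By (3.2), (3.3) and (3.7), the second term is $o(h^s)\,a_u(\theta_u,\theta_u)^{1/2}$ and the third is $o(h^{2s})$. Hence $a_u(\theta_u,\theta_u)^{1/2}\le a_u(\eta_u,\eta_u)^{1/2}+o(h^s)$. Dividing by $\sqrt{2\alpha}$ and using (J1), we obtain
$$\limsup H^{-s}(|\theta|_J+|e|_J)\le C|y|_{s+1},\qquad\limsup H^{-s}|e_p|_J\le C|p_*|_{s+1}.\tag{3.8}$$
When $m_q>s$, the second limit is zero by (2.3). Pass to a subsequence on which
$$H^{-s}|e|_J\to t_1,\qquad 2\gamma|e|_J\to t_2 .$$

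We next identify the mean jump. For smooth $\varphi$ compactly supported in $B$, (2.2) gives $(\nabla_he,\varphi)=\langle[\eta]+[\theta],\varphi\rangle+o(h^s)$. Thus (J2), (J3) and (3.8) imply
$$\limsup\big|H^{-s}(\nabla_he,\varphi)-(My,\varphi)\big|\le C\delta|y|_{s+1}\|\varphi\|.\tag{3.9}$$
Since $|\langle[e],\varphi\rangle|\le C|e|_J\|\varphi\|_{0,h}$, the choice $\varphi=My$ proves (3.5).

Finally, for discrete test functions $z_h$ bounded in $\|\cdot\|_{1,h}$, (3.1), (3.2) and (3.7) give
$$\big|(\nabla_he,Gz_h)+2\gamma J(e,z_h)\big|\le C\tau|e_p|_J\|z_h\|+o(h^s).\tag{3.10}$$
First let $z_h$ be the computed variable, $u_h$ or $p_h$. Then $Gz_h=Gy-Ge$ and $J(e,z_h)=-|e|_J^2$. As $(\nabla_he,Ge)\ge0$,
$$2\gamma|e|_J^2\le(\nabla_he,Gy)+C\tau|e_p|_J\|y\|+o(h^s).$$
Divide by $H^s$ and use (3.8) and (3.9). This gives the first inequality in (3.6).

Now let $z_h=Rw$. We have $J(e,Rw)=-J(e,w-Rw)$, and $(\nabla_he,G(w-Rw))=o(h^s)$ by (3.7). Hence
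$$|(\nabla_he,Gw)|\le2\gamma|e|_J\,|w-Rw|_J+C\tau|e_p|_J\|w\|+o(h^s).$$
Dividing by $H^s$ and using (J1), (3.8) and (3.9) gives the second inequality. ∎

The two inequalities in (3.6) bound $t_2$ from opposite sides. A solution with two well separated frequencies makes them incompatible.

**Theorem 3.1.** *Let $\gamma_0,C_0>0$, and let $M$ be nondegenerate. There are $p_*\in C_c^\infty(B)$ and $\delta_0>0$, independent of $\rho$ and of the patch sizes, with the following property. If Assumption 3.1 holds with this $M$, this $C_0$ and some $\delta\le\delta_0$, then (3.4) holds.*

*Proof.* Choose $x_0\in B$ and $\xi\in\mathbb R^d$ with $M(x_0,\xi)\ne0$, and with $\xi\cdot M(x_0,\xi)\neq0$ if $\tau=0$. Put $\phi_k=\omega(x)\cos(k\xi\cdot x)$, where $\omega\in C_c^\infty(B)$ and $\omega(x_0)\ne0$. If a differential operator $P$ of order $r$ has smooth real coefficients and a nonzero principal symbol at $(x_0,\xi)$, then $\|P\phi_k\|\ge ck^r$ for large $k$.

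Let $Y=I$ if $\tau=0$ and $Y=-\nabla$ if $\tau=1$, so that $y=Yp_*$. Let $G^*$ be the formal adjoint of $G$. The operator $G^*MY$ has order $s+2+\tau$. Up to sign, its principal symbol is
$$\xi\cdot M\quad(\tau=0),\qquad\qquad 2(\xi\cdot M)\xi-|\xi|^2M\quad(\tau=1).$$
The last vector has length $|\xi|^2|M|$, so the symbol is nonzero at $(x_0,\xi)$ in both cases. Since $|\phi_k|_{s+1}=O(k^{s+1})$, we can fix $p_1=\phi_{k_1}$ such that $y_1=Yp_1$ and $w=G^*My_1$ satisfy
$$(My_1,Gw)=\|w\|^2>C_1\tau|p_1|_{s+1}\|w\|.$$

Now set $p_*=p_1+Tk^{-s-1-\tau}\phi_k$, and let $k\to\infty$ with $T$ fixed. Then $y\to y_1$ weakly in $H^{s+1}$ and strongly in $H^1$, and $\tau|p_*|_{s+1}\to\tau|p_1|_{s+1}$. Consequently,
$$|(My,Gw)|-\epsilon_0(w)\qquad\text{and}\qquad|(My,Gy)|+\epsilon_0(y)$$
have limits independent of $T$, and the first limit is positive. Meanwhile, $\liminf_k\|My\|\ge cT-\|My_1\|$. Choosing first $T$ and then $k$ large, we obtain
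$$\big(|(My,Gw)|-\epsilon_\delta(w)\big)\big(\|My\|-C_1\delta|y|_{s+1}\big)>C_1^2|w|_{s+1}\big(|(My,Gy)|+\epsilon_\delta(y)\big)\tag{3.11}$$
for $\delta=0$, with both factors on the left positive. By continuity, this persists for $0\le\delta\le\delta_0$, for some $\delta_0>0$.

If (3.4) failed, (3.5) would give $t_1>0$. By (3.5) and (3.6), the left side of (3.11) would then be at most $C_1^2|w|_{s+1}t_1t_2$, and the right side would be at least this number. This is a contradiction. ∎

## 4. Lower Bounds

In this section, $\mathbb P_s^0=\{q\in\mathbb P_s:q(0)=0\}$, and $\mathbf e_i$ are the coordinate vectors. In coordinates centered at $x_K$, the constrained fit of data vanishing at $x_K$ is a discrete orthogonal projection onto $\mathbb P_s^0$.

### 4.1. Locally Periodic Meshes

We call $\mathcal T_h$ *locally periodic* if, in a fixed neighborhood of some closed ball $\overline B\subset\Omega$, it coincides with a translate of $h\widehat{\mathcal T}$. Here $\widehat{\mathcal T}$ is a fixed mesh of $\mathbb R^d$ invariant under a full-rank lattice of translations. Examples include the standard triangular and tetrahedral subdivisions of a uniform grid. They also include the repeated midpoint refinements of any planar triangulation, with $B$ inside one coarse triangle.

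**Theorem 4.1.** *Let $\mathcal T_h$ be locally periodic, let $m_v$ be even with $m_v\le m_q$, and let $\gamma_0>0$. There are $N_0$ and $p_*\in C_c^\infty(\Omega)$ such that (3.4) holds for every patch size $N_s\ge N_0$.*

*Proof.* Write $N=N_s$ and $\rho=N^{1/d}$. We verify Assumption 3.1 with $M$ and $C_0$ independent of $N$, and with $\delta\to0$ as $N\to\infty$. In this proof, $C$ is independent of $N$.

*The limiting patch.* On $\widehat{\mathcal T}$, the quantity $\min\{t:K'\in S_t(K)\}$ is a lattice-invariant metric, comparable to $|x_{K'}-x_K|$ at large distances. By subadditivity, it equals $(1+o(1))\|x_{K'}-x_K\|_*$ as the distance tends to infinity, for a norm $\|\cdot\|_*$. This is the stable norm [3, Section 8.5].

It follows that $\#S_t(K)\sim ct^d$. Since $\#S_{t-1}(K)<N\le\#S_t(K)$, the patch omits only $o(N)$ elements of $S_t(K)$. Consider the uniform probability measures on the points $(x_{K'}-x_K)/H$, $K'\in S(K)$. They have uniformly bounded supports and converge weakly to the uniform probability measure $\mu$ on a centered ball of $\|\cdot\|_*$. The convergence is uniform in $K$, because there are finitely many elements modulo the lattice. The measure $\mu$ is invariant under $x\mapsto-x$.

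*Conditions (J1) and (J2).* The Gram matrices of the fits converge to the positive definite Gram matrix of $\mu$ on $\mathbb P_s^0$. Let $\Pi$ be the $L^2(\mu)$ projection onto this space. The polynomial $H^{-s-1}(E_\nu|_K)(x_K+Hx)$ then converges to $\widehat E_\nu=x^\nu-\Pi x^\nu$.

In these coordinates, $K$ shrinks to the origin, where the polynomial vanishes. Thus $|\nabla E_\nu|\le CH^s$ and $|E_\nu|\le ChH^s$ on $K$, and
$$H^{-s}M_K(\xi)\longrightarrow M(\xi):=\sum_{|\nu|=s+1}\frac{\xi^\nu}{\nu!}\nabla\widehat E_\nu(0)\qquad(N\to\infty).$$
For each large fixed $N$, let $h\to0$ in (2.4) and (2.5). This proves (J1) with a uniform $C_0$, and (J2) with a constant $\delta$ that tends to zero as $N\to\infty$.

*Nondegeneracy.* Let $W\in\mathbb P_s^0$ satisfy $\int Wq\,d\mu=\partial_1q(0)$ for all $q\in\mathbb P_s^0$. By the symmetry of $\mu$, the nonzero polynomial $W$ is odd. Since $s$ is even, its degree is at most $s-1$. Hence $q=|x|^2W$ has degree at most $s+1$, and $q$ and $\nabla q$ vanish at the origin. Therefore
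$$\partial_1(q-\Pi q)(0)=-\int|x|^2W^2\,d\mu<0 .$$
As $q-\Pi q$ is a linear combination of the $\widehat E_\nu$, we conclude that $M\not\equiv0$.

*Condition (J3).* We use a cell problem, as in periodic homogenization. Work on $\widehat{\mathcal T}$, and let the subscript $\#$ denote integration over one period. A periodic piecewise constant function $\chi$ satisfies $\operatorname{osc}\chi\le C|\chi|_{J,\#}$. The bounds on the Gram matrices give
$$\|\nabla_hR\chi\|_{L^\infty}+\|R\chi-\chi\|_{L^\infty}\le C\rho^{-1}\operatorname{osc}\chi .$$
For large $N$, it follows that $|\chi|_{J,\#}\le2|R\chi|_{J,\#}$. Green's formula then gives
$$|\langle[R\chi],\mathbf e_i\rangle_\#|=|(\nabla_hR\chi,\mathbf e_i)_\#|\le C\rho^{-1}|R\chi|_{J,\#}.$$
By the Riesz representation theorem modulo constants, there is a periodic $\chi_i$ with $|R\chi_i|_{J,\#}\le C\rho^{-1}$ and
$$J_\#(R\chi_i,R\chi)=\langle[R\chi],\mathbf e_i\rangle_\#\quad\text{for all periodic }\chi.$$

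Define the periodic face function $\sigma_i=\mathbf e_i-h_F^{-1}[R\chi_i]$. Equivalence of polynomial norms on the faces gives $|\sigma_i-\mathbf e_i|\le C\rho^{-1}$. Let $\chi$ be the indicator of all lattice translates of $K$. Unfolding the period shows that $\langle[\psi_K],\sigma_i\rangle=0$.

Transfer $\sigma_i$ to $\mathcal T_h$ by rescaling its argument. For $\varphi\in C_c^\infty(B)^d$ and small $h$,
$$\langle[\theta],\varphi\rangle=\sum_i\langle[\theta],\varphi_i(\mathbf e_i-\sigma_i)\rangle+\sum_{K,i}\theta_K\big\langle[\psi_K],(\varphi_i-\varphi_i(x_K))\sigma_i\big\rangle .$$
The first sum is bounded by $C\rho^{-1}|\theta|_J\|\varphi\|$. The second is bounded by $C_{\varphi,N}h^d\sum_K|\theta_K|\le C_{\varphi,N}\|\theta\|$. This proves (J3), and Theorem 3.1 applies for all large $N$. ∎

### 4.2. Rectangular Meshes

Let $\Omega=(0,1)^d$, and let $1/h$ be an integer. A *smoothly graded rectangular mesh* has nodes $\Phi_i(kh)$ in direction $i$. Each $\Phi_i$ is a fixed $C^\infty$ bijection of $[0,1]$ with $\Phi_i'>0$. The uniform mesh is included.

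Write $K+j$ for the element whose index is shifted by $j\in\mathbb Z^d$, and put
$$A(x)=\operatorname{diag}\big(\Phi_i'(\Phi_i^{-1}(x_i))\big),\qquad\widehat K=[-\tfrac12,\tfrac12]^d,\qquad Q=\{-\ell,\dots,\ell\}^d .$$
For bounded $j$, the substitution $x=x_K+hA(x_K)\hat x$ maps $K+j$ to a box whose vertices lie within $O(h)$ of those of $j+\widehat K$.

Suppose the patches near $K$ are translates of one stencil $S\subset\mathbb Z^d$ that is unisolvent for $\mathbb P_m$. The fit commutes with affine maps and depends smoothly on its points. Hence each scaled local coefficient differs by $O(h)$ from its value on the uniform grid with spacings $hA(x_K)$. We call this the *frozen grid*. The frozen coefficients are smooth functions of $x_K$.

**Lemma 4.1.** *Suppose that $S(K)=K+S$ in a fixed neighborhood of $\overline B$, where $S$ is unisolvent for $\mathbb P_s$. Let $\widehat M_S$ be the gradient defect of $S$ on the unit grid. Then Assumption 3.1 holds with $\rho=1$, $\delta=0$ and*
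$$M(x,\xi)=A(x)^{-1}\widehat M_S(A(x)\xi).$$

*Proof.* Freezing gives $M_K(\xi)=h^sM(x_K,\xi)+O(h^{s+1})$. Thus (2.4) and (2.5) imply (J1) and (J2).

For (J3), (2.2) and the inverse inequality give
$$\langle[\theta],\varphi\rangle=\sum_K\varphi(x_K)\cdot\int_K\nabla\theta+O(\|\theta\|).$$
The summand is $h^{d-1}\sum_{j\in S}(c_j(x_K)+O(h))\theta_{K+j}$, with smooth compactly supported $c_j$. Since constants are reproduced, $\sum_jc_j=0$. After regrouping, the coefficient of each $\theta_K$ is therefore $O(h^d)$. ∎

To evaluate $\widehat M_S$, we use the monic discrete Chebyshev polynomials [8, Section 1.5.2]. With $L=2\ell+1$, they satisfy $P_0=1$, $P_1=x$ and
$$P_{n+1}=xP_n-b_nP_{n-1},\qquad b_n=\frac{n^2(L^2-n^2)}{4(4n^2-1)} .$$
The polynomials $P_0,\dots,P_{2\ell}$ are orthogonal on $\{-\ell,\dots,\ell\}$, and $P_L$ vanishes on this set. Each $P_n$ has the parity of $n$. For $n\le2\ell$, its zeros lie in $(-\ell,\ell)$, so $P_n(\ell)>0$. Put $\lambda_n=\sum_{j=-\ell}^{\ell}P_n(j)^2$.

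**Lemma 4.2.** *(i) For $0\le k\le\ell$ and $0<x\le\frac12$, both $P_{2k}(x)$ and $P_{2k+1}(x)$ are nonzero with sign $(-1)^k$.*

*(ii) For $0\le k<\ell$, the polynomial*
$$V_k(x)=\sum_{i=0}^k\frac{P_{2i+1}(\frac12)P_{2i+1}(x)}{\lambda_{2i+1}}$$
*satisfies $(-1)^kV_k(\ell)>0$.*

*Proof.* We show by induction that $(-1)^kP_{2k}(x)>0$ and
$$0<r_k:=\frac{P_{2k+1}(x)}{P_{2k}(x)}\le\frac{(2k+1)^2}{2(4k+1)} .$$
This is clear for $k=0$. If it holds for some $k<\ell$, then
$$b_{2k+1}-xr_k\ge\frac{(2k+1)^2\big(L^2-(2k+2)^2\big)}{4(4k+1)(4k+3)}>0 .$$
Hence $P_{2k+2}=-(b_{2k+1}-xr_k)P_{2k}$ has the asserted sign, and
$$0<r_{k+1}=x+\frac{b_{2k+2}\,r_k}{b_{2k+1}-xr_k}\le\frac12+\frac{(2k+2)^2}{2(4k+5)}=\frac{(2k+3)^2}{2(4k+5)} .$$
This proves (i).

For (ii), write $V_k(x)=xv(x^2)$. By (i), $v$ has degree $k$ and a leading coefficient of sign $(-1)^k$. Every odd polynomial $q$ of degree at most $2k+1$ satisfies $\sum_jV_k(j)q(j)=q(\frac12)$. Apply this to $q=x^{2i+1}(x^2-\frac14)$ for $0\le i<k$. It follows that $v$ is the orthogonal polynomial of degree $k$ for the positive weights $j^2(j^2-\frac14)$ at the nodes $j^2$, $1\le j\le\ell$. Since $k<\ell$, its zeros lie in $(1,\ell^2)$, which gives the sign of $v(\ell^2)$. ∎

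**Lemma 4.3.** *Let $2\ell\ge s$.*

1. *If $s$ is even, then $\mathbf e_1\cdot\widehat M_Q(\mathbf e_1)\ne0$.*
2. *If $s$ is odd, then $\widehat M_Q=0$.*
3. *If $s$ is odd and $z$ is a corner of $Q$, then $\widehat M_{Q\setminus\{z\}}(\xi)=\pi(\xi)W$ for a nonzero scalar polynomial $\pi$ and a nonzero vector $W$.*

The cancellation in part 2 is familiar from local polynomial regression with symmetric designs [7].

*Proof.* Each stencil contains a tensor grid with $s+1$ points per direction, so it is unisolvent. Let $E_\nu$ be the residual polynomials for the stencil $Q$ on $\widehat K$.

For even $s$, the residual of $x_1^{s+1}$ is $P_{s+1}(x_1)$, because this polynomial vanishes at the origin and is orthogonal to $\mathbb P_s$ on $Q$. Therefore
$$\mathbf e_1\cdot\widehat M_Q(\mathbf e_1)=\frac{2P_{s+1}(\frac12)}{(s+1)!},$$
which is nonzero by Lemma 4.2(i).

For odd $s$, the symmetry of $Q$ makes every $E_\nu$ even. Thus $\int_{\widehat K}\nabla E_\nu=0$, proving part 2.

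For part 3, reflect coordinates so that $z=(\ell,\dots,\ell)$, and put $S=Q\setminus\{z\}$. Let $Z\in\mathbb P_s^0$ satisfy $\sum_QZq=q(z)$ for all $q\in\mathbb P_s^0$. For such $q$,
$$\sum_SZq=(1-Z(z))\,q(z),\qquad\sum_SE_\nu q=-E_\nu(z)\,q(z).$$
Taking $q=Z$ and using unisolvence shows that $Z(z)\neq1$. The residual for the stencil $S$ is therefore $E_\nu+E_\nu(z)Z/(1-Z(z))$. By part 2, the asserted factorization holds with
$$\pi(\xi)=\frac1{1-Z(z)}\sum_{|\nu|=s+1}\frac{\xi^\nu}{\nu!}E_\nu(z),\qquad W=\int_{\widehat K}\nabla Z .$$
The residual of $x_1x_2^s$ on $Q$ is $P_1(x_1)P_s(x_2)$, which is positive at $z$. Hence $\pi\not\equiv0$.

Only the odd part of $Z$ contributes to $W$. Odd and even polynomials are orthogonal on $Q$, and $\mathbb P_s^0$ contains every odd polynomial of degree at most $s$. The odd part of $Z$ is thus
$$\sum_{|\nu|\le s,\ |\nu|\text{ odd}}\ \prod_{i=1}^d\frac{P_{\nu_i}(\ell)P_{\nu_i}(x_i)}{\lambda_{\nu_i}} .$$
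A term contributes to $W_1$ only if $\nu_1$ is odd and the other indices are even. Write $s=2k+1$ and $j=(j_2,\dots,j_d)\in\mathbb N_0^{d-1}$. Summing first over $\nu_1$, we find
$$W_1=2\sum_{|j|\le k}V_{k-|j|}(\ell)\prod_{i=2}^d\bigg(\frac{P_{2j_i}(\ell)}{\lambda_{2j_i}}\int_{-1/2}^{1/2}P_{2j_i}\bigg).$$
By Lemma 4.2, every term is nonzero with sign $(-1)^{k-|j|}(-1)^{|j|}=(-1)^k$. Hence $W\ne0$. ∎

**Theorem 4.2.** *Let $\mathcal T_h$ be smoothly graded rectangular meshes, let $m_v,m_q\ge1$, and let $2\ell\ge s$. Take*
$$N_s=\begin{cases}(2\ell+1)^d,&s\text{ even},\\(2\ell+1)^d-1,&s\text{ odd}.\end{cases}$$
*Under Assumption 2.1, for every $\gamma_0>0$ there is $p_*\in C_c^\infty(\Omega)$ for which (3.4) holds. In particular, the exponent in (1.2) is sharp for every pair of degrees.*

*Proof.* Away from $\Gamma$, we have $S_\ell(K)=K+Q$. For even $s$, this is the patch, and $B$ can be any ball with closure in $\Omega$.

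For odd $s$, the rule discards the farthest element, which is a corner. In each direction, either $\Phi_i$ is linear or $\Phi_i''$ has a fixed nonzero sign on some open interval. Choose $\overline B$ inside the product of these intervals, using $(0,1)$ in the linear directions. Near $\overline B$, the widths are strictly monotone in each nonlinear direction, which fixes the corresponding coordinate of the discarded corner. The tie rule fixes the remaining coordinates. Thus the stencil there is $Q\setminus\{z\}$ for one corner $z$.

In both cases, Lemma 4.1 applies with $\delta=0$. Lemma 4.3 shows that $\xi\cdot A^{-1}\widehat M_S(A\xi)\not\equiv0$. For even $s$, take $\xi=\mathbf e_1$. For odd $s$, the expression is a product of two nonzero polynomials. Theorem 3.1 now gives (3.4). The last assertion follows because Assumption 2.1 holds for large patch sizes. ∎

If no $\Phi_i$ is linear, the proof uses no tie. The odd-degree example therefore does not depend on our tie-breaking convention.

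## 5. Optimal Order for Odd Degrees

We keep the smoothly graded rectangular meshes and fix $\alpha,\beta>0$. Throughout this section, $s$ is odd and
$$N_m=(2\ell_m+1)^d,\qquad 2\ell_m\ge m,\qquad m\in\{m_v,m_q\}.\tag{5.1}$$
We first prove a superconvergence estimate in the energy norm, a strategy used for multilinear DG spaces in [16]. It gains half an order, and cancellation in the duality argument supplies the other half.

Let $\Sigma$ denote a boundary strip consisting of a sufficiently large fixed number of element layers. Summation along grid lines gives, for piecewise constant $\varphi$,
$$\|\varphi\|_{L^2(\Sigma)}\le Ch^{1/2}\|\varphi\|_{1,h}.\tag{5.2}$$

**Lemma 5.1.** *Let $j$ range over a fixed finite subset of $\mathbb Z^d$. Let $c_{K,j}$ be uniformly bounded, and zero when $K+j$ is not in the mesh. Outside $\Sigma$, suppose that $c_{K,j}=c_j(x_K)+O(h)$, where the $c_j$ are Lipschitz and $\sum_jc_j(x)\,j=0$. Then, for piecewise constant $\theta$ and $\varphi$,*
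$$\Big|h^{d-1}\sum_K\varphi_K\sum_jc_{K,j}(\theta_{K+j}-\theta_K)\Big|\le Ch^{1/2}|\theta|_J\|\varphi\|_{1,h}.$$

*Proof.* The difference quotients $(D_i\theta)_K=(\theta_{K+\mathbf e_i}-\theta_K)/h$ have $L^2$ norm at most $C|\theta|_J$. Hence the $O(h)$ remainders satisfy the bound, and so do the terms in $\Sigma$, by (5.2).

In the remaining terms, telescope $\theta_{K+j}-\theta_K$ along a fixed lattice path for each $j$. This gives
$$h^d\sum_{K\not\subset\Sigma}\varphi_K\sum_{i,k}b_{ik}(x_K)(D_i\theta)_{K+k},\qquad\text{where}\quad\sum_kb_{ik}=\sum_jc_jj_i=0 .$$
Outside a slightly larger strip, the coefficient of $h^d(D_i\theta)_K$ equals
$$\sum_k\big(b_{ik}(x_{K-k})\varphi_{K-k}-b_{ik}(x_K)\varphi_K\big).$$
Its $L^2$ norm is at most $Ch\|\varphi\|_{1,h}$. Inside the larger strip, apply (5.2) again. ∎

**Lemma 5.2.** *Let $m\in\{m_v,m_q\}$, $y\in C^{s+2}(\overline\Omega)$, $\eta=y-R^my$ and $\theta\in U_h^m$, all scalar or all vector valued. Put $|\theta|_{1,h}=\|\nabla_h\theta\|+|\theta|_J$. Then*
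$$|(\nabla_h\eta,\varphi)|\le Ch^{s+1}\|y\|_{C^{s+2}}\|\varphi\|_{1,h},\tag{5.3}$$
$$|(\nabla_h\eta,G\theta)|+|J(\eta,\theta)|\le Ch^{s+1/2}\|y\|_{C^{s+2}}|\theta|_{1,h},\tag{5.4}$$
$$|\langle[\theta],\varphi\rangle|\le Ch^{1/2}|\theta|_{1,h}\|\varphi\|_{H^1(\Omega)}.\tag{5.5}$$
*In (5.3), $\varphi$ is piecewise $H^1$ and its norm is taken componentwise. In (5.5), $\varphi\in H^1(\Omega)$.*

*Proof.* Normalize $\|y\|_{C^{s+2}}\le1$. Let $\bar\varphi$ be the elementwise mean of $\varphi$, and let $\theta^0$ be piecewise constant with values $\theta_K$. The trace, Poincaré and inverse inequalities give
$$\|\varphi-\bar\varphi\|_{0,h}\le Ch\|\nabla_h\varphi\|,\qquad\|\bar\varphi\|_{1,h}\le C\|\varphi\|_{1,h},\qquad|\theta^0|_J\le C|\theta|_{1,h}.$$

For (5.5), assign half of each interior face integral to each adjacent element $K$, and replace $\varphi$ there by $\bar\varphi_K$. The error is at most $Ch|\theta|_J\|\nabla\varphi\|$. Each component of the remaining expression has the form in Lemma 5.1. On the frozen grid, affine data are reconstructed without jumps, so $\sum_jc_jj=0$. This proves (5.5).

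If $m>s$, then (5.3) and (5.4) follow from (2.3). Let $m=s$. We have $\nabla_h\eta=O(h^s)$ everywhere. Outside $\Sigma$, its element means are $O(h^{s+1})$, by (2.4) and Lemma 4.3(2). Replacing $\varphi$ by $\bar\varphi$, and using (5.2) and $|\Sigma|=O(h)$, proves (5.3).

In (5.4), the boundary part of $J$ is at most $Ch^{s+1/2}|\theta|_J$, since $\eta=O(h^{s+1})$ pointwise. Split the other terms into element contributions as above, and insert (2.4). The error is $O(h^{s+1})|\theta|_{1,h}$. For each $\nu$ and each pair of components, what remains is $h^s$ times an expression as in Lemma 5.1, with $\varphi_K=\partial^\nu y_i(x_K)/\nu!$.

On the frozen grid, $E_\nu$ is even under the point reflection about $x_K$. Composition with this reflection commutes with the reconstruction and preserves both local bilinear forms. Hence $c_j=c_{-j}$, so $\sum_jc_jj=0$ and Lemma 5.1 applies. ∎

**Theorem 5.1.** *Let $\mathcal T_h$ be smoothly graded rectangular meshes, let $s$ be odd, and fix $\alpha,\beta>0$. Suppose that (5.1) and Assumption 2.1 hold. If the solution of (1.1) satisfies $p\in C^{s+3}(\overline\Omega)$, then*
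$$\|u-u_h\|+\|p-p_h\|\le Ch^{s+1}\|p\|_{C^{s+3}(\overline\Omega)}.$$

*Proof.* Normalize $\|p\|_{C^{s+3}}\le1$, and set $\Theta=\|\theta_u\|_{1,h}+|\theta_p|_{1,h}$. By (3.1) and (3.3),
$$\Theta^2\le C\mathcal A(\theta_u,\theta_p;\theta_u,\theta_p)=-C\mathcal A(\eta_u,\eta_p;\theta_u,\theta_p).$$
The terms $(\eta_u,\theta_u)$, $c(\eta_u,\theta_p)$ and $c(\theta_u,\eta_p)=2b(\theta_u,\eta_p)-(\nabla_h\eta_p,\theta_u)$ are $O(h^{s+1})\Theta$, by (2.3), (3.2) and (5.3). Estimate (5.4) covers the other terms. Thus
$$\Theta\le Ch^{s+1/2}.\tag{5.6}$$

Next consider the dual system
$$w-\Delta w-\nabla\zeta=e_u,\qquad-\Delta\zeta-\nabla\cdot w=e_p .$$
We solve it on the torus $\mathbb R^d/(2\mathbb Z)^d$. Extend $e_p$ evenly in all variables. Extend the $i$th component of $e_u$ oddly in $x_i$ and evenly in the other variables. At frequency $k$, the Hermitian part of the Fourier symbol is $\operatorname{diag}((1+|k|^2)I,|k|^2)$. Since $e_p$ has mean zero, there is a unique solution with $\zeta$ of mean zero, and
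$$\|w\|_{H^2(\Omega)}+\|\zeta\|_{H^2(\Omega)}\le C\mathcal E,\qquad\mathcal E^2:=\|e_u\|^2+\|e_p\|^2 .$$
The solution inherits the symmetries of the data. On $\Gamma$, it therefore satisfies $w\cdot n=0$, $(Gw)n=(\nabla\cdot w)n$ and $\partial_n\zeta=0$. Since $\nabla\cdot Gw=\Delta w$, Green's formula gives
$$\mathcal E^2=\mathcal A(e_u,e_p;w,\zeta)-\langle[e_u],Gw\rangle-\langle[e_p],\nabla\zeta-w\rangle-\int_\Gamma(e_u\cdot n)\,\nabla\cdot w.\tag{5.7}$$

By (3.1), we may subtract $(R^{m_v}w,R^{m_q}\zeta)$ from the test pair in the first term. Then (2.3), (3.2) and (5.6) bound this term by $Ch^{s+1}\mathcal E$.

For either variable and any $\varphi\in H^1(\Omega)$, (2.2), (5.3) and the pointwise bound $\eta=O(h^{s+1})$ give $|\langle[\eta],\varphi\rangle|\le Ch^{s+1}\|\varphi\|_{H^1}$. The same bound holds for $\theta$, by (5.5) and (5.6). Thus both jump terms in (5.7) are bounded by $Ch^{s+1}\mathcal E$.

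Finally,
$$\|e_u\cdot n\|_{L^2(\Gamma)}\le Ch^{s+1}+Ch^{1/2}|\theta_u|_J\le Ch^{s+1},$$
so the trace theorem gives the same bound for the boundary term. Hence $\mathcal E\le Ch^{s+1}$. ∎

**Example 5.1.** Let $d=2$, $m_v=m_q=1$ and $\Phi_1(t)=\Phi_2(t)=t+\varepsilon t(t-1)$, with any $0<\varepsilon<1$. For $N=8$ or $N=9$, each patch lies in a $5\times5$ index block. Its indices cannot be collinear, so Assumption 2.1 holds for small $h$.

With $N=9$, the interior stencil is the full $3\times3$ block, and smooth solutions converge with order two for fixed penalties. With $N=8$, the upper right corner is strictly farthest and is discarded. In Lemma 4.3, we then have $Z=(x_1+x_2)/6$, and
$$\widehat M_S(\xi)=\tfrac18(\xi_1+\xi_2)^2\,(1,1)^T .$$
On the same meshes, some smooth solution now has error at least $ch$ for all small $h$, whatever penalties $\alpha,\beta\ge\gamma_0$ are used.

## 6. Conclusion

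The $L^2$ estimate of [5] cannot be improved under its hypotheses for any pair of degrees, even if the penalties are optimized above a fixed positive threshold. For equal even degrees and large patches, the loss occurs on every locally periodic mesh. For odd $s$, the additional order holds on smoothly graded rectangular meshes with full tensor-product patches, and fails when the patch size is reduced by one. We have not determined the odd-degree order on general simplicial meshes, nor separate lower bounds for the velocity and the pressure.
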